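# Can Risk-Sensitive Reinforcement Learning Forget Its History?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive reinforcement learning (RSRL) maximizes a distortion risk measure of the return of a whole trajectory. Trajectory Q-Learning, due to Zhou et al., does so by conditioning on the full state-action history. It assumes deterministic dynamics, and it searches over exponentially many histories. We remove both restrictions. We prove that any history can be compressed online into one scalar and logarithmically many bits, which determine the distribution function of its return to any fixed uniform accuracy. This gives a polynomial-time approximation scheme for every distortion risk measure under stochastic dynamics. Under deterministic dynamics, one polynomial-size list of trajectories approximately stochastically dominates all others. As a consequence, chance-constrained knapsack and on-time routing have approximation schemes for arbitrary independent distributions, with no relaxation of the capacity or the deadline. Under the Exponential Time Hypothesis, the exponent of the running time must grow polynomially with the inverse accuracy, as ours does.

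## 1 Introduction

An agent that must avoid bad outcomes cares about the distribution of its return. A popular approach learns that distribution at each state and acts greedily on a risk measure of it [2]. Zhou et al. [1] showed that this update optimizes the wrong objective, because the best action depends on the distribution of the reward already accumulated. Their remedy, Trajectory Q-Learning (TQL), gives the entire history to both the critic and the policy.

Two problems remain in [1]. The analysis covers only deterministic transitions, and the number of histories is exponential in the horizon. The authors consider sufficient statistics for general distortion risk measures to be out of reach, and use a rolling window in their long-horizon experiments. Their setting also contains classical problems of stochastic combinatorial optimization. For general distributions, the approximation schemes we know for those problems either move the threshold being tested [8, 9, 11] or increase the failure probability from $\alpha$ to order $\sqrt\alpha$ [13].

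In this paper, we construct an approximate sufficient statistic that serves all risk measures at once. For input size $N$ and accuracy $\varepsilon$, it consists of one rational number and $O(\varepsilon^{-6}\log(N/\varepsilon))$ bits (Theorem 4.2). Dynamic programming on this statistic approximately solves RSRL under stochastic dynamics in time $(N/\varepsilon)^{O(\varepsilon^{-6})}$ (Theorem 4.3 and Corollary 4.4). In the deterministic setting of TQL, one list of trajectories works for all thresholds, monotone utilities and distortions (Theorem 4.5). We also prove that the exponent cannot be reduced to $O(\varepsilon^{-1+\delta})$ under the Exponential Time Hypothesis (Theorem 3.1). To the best of our knowledge, these are the first approximation schemes in this model that handle arbitrary reward distributions and exact thresholds with arbitrarily small error in probability.

## 2 Preliminaries

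### 2.1 MDPs with Random Rewards

We consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $\mathcal P$, random rewards $R(s,a)$, discount $\gamma\in(0,1]$, horizon $H$ and initial state $s_0$.

An *item* is a triple $e=(t,s,a)$ with $0\le t<H$, and $X_e$ has the law of $\gamma^tR(s,a)$. All laws have finite support and rational data. The input lists the reward law and transition law of every item, and $N$ is its bit length. Rewards may have either sign and exponentially different magnitudes.

As in [1], a policy $\pi$ chooses $a_t$ from the history $(s_0,a_0,\dots,s_t)$. We also allow private randomness. Given the states, the actions and this randomness, the rewards are independent. So if $I$ is the set of visited items, the return $Z^\pi$ is conditionally distributed as the independent sum
$$S_I=\sum_{e\in I}X_e .$$
Policies that observe their rewards, fully or partly, are a special case. One records the observation in the next state and pays the rescaled reward one step later.

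### 2.2 Distortion Risk Measures

A distortion is a continuous non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. Its risk measure is $\beta[X]=\int x\,\mathrm d(h\circ F_X)(x)$, where $F_X$ is the distribution function of $X$. Integration by parts gives
$$\beta[X]-\beta[X']=\int\big(h(F_{X'}(x))-h(F_X(x))\big)\,\mathrm dx. \tag{1}$$
We write $\omega_h$ for the modulus of continuity of $h$.

Our objective is to maximize $\beta[u(Z^\pi)]$ for a non-decreasing utility $u$. An increasing affine $u$ gives the objective of [1]. An indicator $u$ gives the probability of reaching a threshold.

### 2.3 Metrics for Approximation

We use the Kolmogorov distance and the concentration function:
$$d(X,X')=\sup_x|F_X(x)-F_{X'}(x)|,\qquad Q_\lambda(X)=\sup_x\Pr(x\le X\le x+\lambda).$$
Adding the same independent variable to $X$ and $X'$ does not increase $d$. Also, $|Q_\lambda(X)-Q_\lambda(X')|\le2d(X,X')$.

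For a finite measure $\nu$ on $\mathbb R\setminus\{0\}$, the compound Poisson variable $\mathrm{CP}(\nu)$ is the sum of a Poisson$(\nu(\mathbb R))$ number of independent draws from $\nu/\nu(\mathbb R)$. We compare such measures by their tails:
$$\|\nu-\nu'\|=\sup_{x\ge0}\max\big\{|(\nu-\nu')(x,\infty)|,\ |(\nu-\nu')(-\infty,-x)|\big\}.$$

Throughout, $1/\varepsilon\ge16$ is an integer, $K=\varepsilon^{-2}$ and $\eta=\varepsilon^4$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Obstacles in RSRL Optimization

### 3.1 Rounding the Rewards Fails

Consider two undiscounted steps. The first pays $\pm1$ with equal probability. In the second, one action pays $\pm1$ and the other pays $\pm(1+2^{-n})$, again with equal probability.

The two returns have equal means, and their Wasserstein distance is at most $2^{-n}$. Yet $\Pr(Z\ge0)$ is $3/4$ for the first action and $1/2$ for the second. Rounding to a uniform grid of polynomial size erases this difference. A statistic for all risk criteria must therefore retain exact cancellations between large rewards.

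### 3.2 High Accuracy Is Intractable

Such cancellations can encode hard problems.

**Theorem 3.1.** *Consider finding an action sequence that maximizes $\Pr(Z\ge0)$ to within $\varepsilon$, under deterministic dynamics.*

1. *Unless $\mathrm{FPT}=\mathrm W[1]$, this cannot be done in time $f(\varepsilon)N^{O(1)}$ for any computable $f$.*
2. *Under the Exponential Time Hypothesis, it cannot be done in time $(N/\varepsilon)^{O(\varepsilon^{-1+\delta})}$ for any fixed $\delta\in(0,1)$.*

The proof is in Appendix C.1. The natural target is therefore a running time of the form $N^{\mathrm{poly}(1/\varepsilon)}$.

## 4 Solving RSRL with a Short Memory

We separate the randomness of a history at a scale $\lambda$ that depends on the history. Above that scale there is a bounded expected number of jumps, which we describe by their ranks. Displacements of order $\lambda$ are harmless, because the return is spread over many intervals of that length.

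### 4.1 A Normal Form for the Historical Return

Let $m_e$ be a median of $X_e$ in its support, and put $Y_e=X_e-m_e$. For a scale $\lambda\ge0$ define
$$p_e=\Pr(|Y_e|>\lambda),\qquad U_e=Y_e\mathbf 1\{|Y_e|\le\lambda\},\qquad w_e=p_e+\frac{\mathbb E U_e^2}{\lambda^2},\qquad W=\sum_{e\in I}w_e .$$
Quotients by $\lambda^2$ are read as $0$ when $\lambda=0$. For a partition $I=L\cup\Lambda$, let
$$b=\sum_{e\in\Lambda}(m_e+\mathbb EU_e),\qquad v=\sum_{e\in\Lambda}\operatorname{Var}U_e,\qquad \nu(\cdot)=\sum_{e\in\Lambda}\Pr(Y_e\in\cdot\,,\ |Y_e|>\lambda).$$

**Theorem 4.1 (Normal form).** *Suppose that*

1. *$p_e\le\eta$ for all $e\in\Lambda$;*
2. *$W\le3K$, and either $\lambda=0$ or $W\ge K/16$;*
3. *$|\hat b-b|\le\lambda$, $\ |\hat v-v|\le8\lambda^2$ and $\|\hat\nu-\nu\|\le3\varepsilon$, where $\hat v\ge0$.*

*Then, with all summands independent,*
$$d\Big(S_I,\ \hat b+S_L+\mathcal N(0,\hat v)+\mathrm{CP}(\hat\nu)\Big)\le C\varepsilon .$$

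The proof is in Appendix C.2. The bound does not depend on the number of rewards, their magnitudes or their moments.

### 4.2 Policy Evaluation from an Online Summary

Under stochastic dynamics, the final scale and the relevant quantiles of $\nu$ are not known in advance. Algorithm 1 in Appendix B maintains them online, using three stores.

| Store | Contents | When the scale grows |
|---|---|---|
| List $L$ | Items likely to jump by more than $\lambda$ | Items that become unlikely to jump move to the other stores |
| Two binary trees, defining $\hat\nu$ | Simulated jumps, at $O(1)$ bits per jump | Jumps that become small move to the registers |
| Registers $\hat b,\hat v$ | Location and variance of the remainder | They receive the moments of what was moved |

We call $\zeta=(\lambda,L,\hat v,\text{trees})$ the *summary*, and put $D_\zeta=S_L+\mathcal N(0,\hat v)+\mathrm{CP}(\hat\nu)$. The scalar $\hat b$ is stored exactly.

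**Theorem 4.2 (History compression).** *The summary takes at most $(N/\varepsilon)^{O(\varepsilon^{-6})}$ values. The increment of $\hat b$ is determined by the current summary and the new item. With probability at least $1-\varepsilon$, after every step,*
$$d(S_I,\ \hat b+D_\zeta)\le C\varepsilon .$$
*This holds even if each item is chosen with knowledge of all earlier random choices of the algorithm.*

The proof is in Appendix C.3. The last sentence is needed for control, since a planner could otherwise exploit errors in its own summary.

### 4.3 Policy Optimization

We plan on $(s,\zeta,\hat b)$. The scalar may take exponentially many values. However, the value function is monotone in it, so a short step function approximates that dependence.

**Theorem 4.3 (Stochastic dynamics).** *Let the input include rational thresholds $t_1,\dots,t_k$, where $k\le1/\varepsilon$. In time $(N/\varepsilon)^{O(\varepsilon^{-6})}$, one can compute a list of randomized policies with the following property. For every history-dependent policy $\pi$, some listed policy $\hat\pi$ satisfies*
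$$\Pr(Z^{\hat\pi}<t_j)\le\Pr(Z^\pi<t_j)+\varepsilon\qquad\text{for all }j .$$
*For $k=1$, the list consists of one policy.*

**Corollary 4.4 (All distortion risk measures).** *Let $h$ be any distortion and $u:\mathbb R\to[0,1]$ any non-decreasing function, both given by evaluation oracles. In time $(N/\varepsilon)^{O(\varepsilon^{-6})}\log(2/\delta)$, one can find a policy $\hat\pi$ such that, with probability at least $1-\delta$,*
$$\beta[u(Z^{\hat\pi})]\ge\sup_\pi\beta[u(Z^\pi)]-\varepsilon-3\omega_h(\varepsilon).$$

Both proofs are in Appendix C.4. We do not assume that $h$ is convex or concave, or that $u$ is continuous.

### 4.4 One List for Deterministic Dynamics

In the setting of TQL, a deterministic policy amounts to an action sequence $\mathbf a$. Here the thresholds need not be specified beforehand.

**Theorem 4.5 (Deterministic dynamics).** *A deterministic algorithm computes, in time $(N/\varepsilon)^{O(\varepsilon^{-6})}$, a list of action sequences with the following property. For every sequence $\mathbf a$, there are a listed sequence $\mathbf a'$ with the same final state and a number $c\ge0$ such that*
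$$d(Z^{\mathbf a'},Z^{\mathbf a}+c)\le\varepsilon,\qquad\operatorname{Var}Z^{\mathbf a'}\le2\operatorname{Var}Z^{\mathbf a}.$$
*In particular, $F_{Z^{\mathbf a'}}\le F_{Z^{\mathbf a}}+\varepsilon$ everywhere. Moreover, if $|h(\tau)-h(\tau')|\le c_h|\tau-\tau'|^\kappa$ with $\kappa\in(1/2,1]$, then*
$$\beta[Z^{\mathbf a'}]\ge\beta[Z^{\mathbf a}]-\frac{C c_h}{2\kappa-1}\,\varepsilon^{\kappa-1/2}\sqrt{\operatorname{Var}Z^{\mathbf a}} . \tag{2}$$

The proof is in Appendix C.5. Inequality (2) covers the CVaR, Wang, CPW and POW measures used in [1]. Its error scales with the standard deviation of the optimal return, which may be far smaller than the range of returns.

## 5 Related Work

### 5.1 Risk in Reinforcement Learning

When rewards are observed, their running sum is a sufficient statistic. This underlies algorithms for CVaR [3], spectral risk [4] and wider classes of static objectives [5, 6]. Brihaye et al. [7] treat prospect-theoretic objectives through multi-objective reachability, and Corollary 4.4 uses a similar reduction to finitely many probabilities. In the model of [1], a history determines a whole distribution of accumulated reward. Theorem 4.2 compresses that distribution.

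### 5.2 Stochastic Combinatorial Optimization

Chance-constrained knapsack was studied by Kleinberg, Rabani and Tardos [10], and on-time routing by Nikolova et al. [14]. The schemes of Bhalgat, Goel and Khanna [11], Li and Deshpande [8], and Li and Yuan [9] handle general distributions but relax the threshold.

De [12] keeps the knapsack capacity exact for special classes of distributions. De, Khanna and White [13] keep it exact for arbitrary distributions, with overflow probability $4\sqrt\alpha+\varepsilon$. We obtain $\alpha+\varepsilon$ in Section 6.

We take the use of Poisson approximation with additive signatures from [9]. Enumerating a few influential variables and applying a limit theorem to the rest appears in [12].

### 5.3 Limit Theorems and Sketches

Theorem 4.1 follows the classical approach of Kolmogorov and Le Cam to infinitely divisible approximation [15, 16]. Our trees adapt the q-digest [19] and its top-down variant in [20]. The robustness of sampling to adaptive inputs was studied in [21]. Compressing monotone value functions is a standard device in approximation schemes [22]. Our contribution is to organize the approximation by ranks and a history-dependent scale, and to maintain it in logarithmic space under adaptive control.

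## 6 Applications

**Corollary 6.1.** *For independent nonnegative sizes or lengths with arbitrary, explicitly given finite rational distributions, the following can be computed deterministically in time $(N/\varepsilon)^{O(\varepsilon^{-6})}$.*

1. ***Knapsack.** A set of objects that exceeds the given capacity with probability at most $\alpha+\varepsilon$. Its profit is at least $1-\varepsilon$ times that of every set with overflow probability at most $\alpha$.*
2. ***Routing.** A path between two given vertices of a directed graph whose probability of meeting the given deadline is within $\varepsilon$ of the maximum.*

The model can also be learned, with no assumption on the tails of the rewards.

**Corollary 6.2.** *Suppose the transition and reward laws are unknown but can be sampled, with rewards returned as rational numbers. Then $O(H^2\varepsilon^{-2}(|\mathcal S|+\log(|\mathcal S||\mathcal A|/\delta)))$ samples per state-action pair suffice for the following. With probability at least $1-\delta$, the list that Theorem 4.3 computes from the empirical model has error at most $3\varepsilon$ in the true model.*

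Both proofs are in Appendix C.6.

## 7 Limitations

**Efficiency.** The algorithms are tabular, and their exponent is too large for practical use. A gap remains between our exponent $\varepsilon^{-6}$ and the lower bound $\varepsilon^{-1+\delta}$.

**Form of the guarantees.** Errors in probability are additive. Under stochastic dynamics, the output policies are randomized and the list depends on the thresholds.

**Finite horizon.** Truncating an infinite discounted horizon changes $\beta[Z]$ by at most $\gamma^H\max|R|/(1-\gamma)$. The guarantees for $\beta[Z]$ therefore extend with this additional error. We claim the guarantees at exact thresholds only for finite horizons.

## 8 Conclusion and Future Work

RSRL depends on the past, but one scalar and logarithmically many bits of the past suffice for any fixed accuracy. This gives polynomial-time approximation for all distortion risk measures under stochastic dynamics. Natural next questions are the optimal exponent and whether similar summaries can be learned with function approximation.

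## A Additional Background

### A.1 Published Results Used

**Esseen's concentration inequality** [17, Chapter III]. Let the $X_i$ be independent, let $X_i'$ be independent copies, and let $\lambda>0$. Then
$$Q_\lambda\Big(\sum_iX_i\Big)\le C\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/\lambda^2\}\Big)^{-1/2}.$$
For a median $m_i$, we have $\Pr(|X_i-X_i'|\ge x)\ge\frac12\Pr(|X_i-m_i|\ge x)$. In our notation, it follows that
$$Q_\lambda(S_I)\le CW^{-1/2}. \tag{3}$$

**Nonuniform Berry–Esseen inequality** [18]. If $\Xi=\sum_i\xi_i$ is a sum of independent centered variables with variance $\sigma^2>0$, and $\Phi$ is the standard normal distribution function, then
$$|F_\Xi(y)-\Phi(y/\sigma)|\le\frac{C\sum_i\mathbb E|\xi_i|^3}{(\sigma+|y|)^3}. \tag{4}$$

**Freedman's inequality** [23]. Let $(G_n)$ be a martingale starting at $0$, with increments bounded by $1$ in absolute value and predictable quadratic variation $(V_n)$. For $x,y>0$,
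$$\Pr(\exists n:\ |G_n|\ge x,\ V_n\le y)\le2e^{-x^2/(2(x+y))}. \tag{5}$$

**Complexity.** Clique is $\mathrm W[1]$-hard when parameterized by the clique size [26]. Under the Exponential Time Hypothesis, 3SAT with $n$ clauses has no $2^{o(n)}$ algorithm [25]. There is a polynomial-time reduction from such formulas to 3SAT formulas with $n\operatorname{polylog}n$ clauses that preserves satisfiability. It maps unsatisfiable formulas to formulas in which every assignment violates a fixed positive fraction of the clauses [24].

### A.2 Scales and Weights

Let $\mathcal Y$ be the set of all nonzero values of all $Y_e$, so $|\mathcal Y|\le N$. Let $y_{\min}$ and $y_{\max}$ be its smallest and largest absolute values. The *scales* are
$$0,\ y_{\min},\ 2y_{\min},\ 4y_{\min},\ \dots,$$
up to the first one that is at least $Hy_{\max}$. There are $O(N)$ scales. If $\mathcal Y$ is empty, the only scale is $0$.

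For $\lambda>0$ we have $w_e=\mathbb E\min\{1,Y_e^2/\lambda^2\}$, and $w_e$ is the same at $0$ and at $y_{\min}$. Passing to the next scale therefore never increases $W$, and divides it by at most $4$. At the last scale, $W\le1$.

Since $0$ is a median of $Y_e$, each of the events $U_e>0$ and $U_e<0$ has probability at most $1/2$. Cauchy–Schwarz, applied to the positive and negative parts, gives $(\mathbb EU_e)^2\le\frac12\mathbb EU_e^2$. Hence
$$W':=\sum_{e\in L}w_e+\nu(\mathbb R)+\frac v{\lambda^2}\quad\text{satisfies}\quad \frac W2\le W'\le W. \tag{6}$$

## B Algorithm

Put $M=\lceil8\varepsilon^{-4}\ln(2N/\varepsilon)\rceil$. For each sign, fix a binary tree of depth at most $\lceil\log_2N\rceil$. Its leaves are the elements of $\mathcal Y$ of that sign, ordered by absolute value. The *label* of a node is the leaf of largest absolute value below it.

To *insert* $y$, place a token on the first empty node along the path from the root to the leaf $y$. If no node on that path is empty, place the token on the leaf. Thus internal nodes hold at most one token.

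The measure $\hat\nu$ puts mass $1/M$ at the label of each token's node. Define
$$\widehat W=\sum_{e\in L}w_e+\hat\nu(\mathbb R)+\hat v/\lambda^2 .$$

**Algorithm 1 (Summary update).** Initially $\lambda=\hat b=\hat v=0$, and $L$ and the trees are empty. When an item arrives, do the following.

1. Add it to $L$.
2. While $\widehat W>K$:
   - move $\lambda$ to the next scale;
   - remove each token whose label $y$ has $|y|\le\lambda$, adding $y/M$ to $\hat b$ and $y^2/M$ to $\hat v$.
3. *Absorb* each $e\in L$ with $p_e\le\eta$, in a fixed order:
   - remove $e$ from $L$;
   - add $m_e+\mathbb EU_e$ to $\hat b$ and $\operatorname{Var}U_e$ to $\hat v$;
   - draw $M$ independent copies of $Y_e$, and insert those of absolute value greater than $\lambda$.
4. If $\lambda>0$, round $\hat v$ down to a multiple of $\lambda^2/H$.

If the number of tokens ever exceeds $4KM$, the summary enters a permanent failure state. The draws in step 3 are private simulations, independent of the actual rewards.

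## C Proofs

### C.1 Proof of Theorem 3.1

We start from the following constraint problem. There are $k$ slots, each with an explicit list of options. There are $q$ constraints, each joining two distinct slots. An option assigns a value in $\{1,\dots,n\}$ to each constraint incident to its slot. A constraint is satisfied if its two values agree.

**The MDP.** Use a chain of $k$ steps, where the action at step $i$ selects an option for slot $i$. Rescale the rewards to cancel the discount. Put $\rho=1/(8q)$ and $A_r=(kn+1)2^r$.

Suppose constraint $\ell$ receives the value $x$ from its first slot and $x'$ from its second. Give the reward of the first slot the two atoms
$$A_{2\ell-1}+x,\qquad A_{2\ell}-x,$$
and give the reward of the second slot their respective *partners*
$$-A_{2\ell-1}-x',\qquad -A_{2\ell}+x'.$$
Every atom has probability $\rho$. A slot pays $0$ with its remaining probability. The distribution of which atoms occur does not depend on the options.

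**The objective.** A nonempty signed sum of distinct $A_r$ has absolute value greater than $kn$. So if some atom occurs without its partner, the sign of $Z$ does not depend on the options. The same is true if no atom occurs.

Each of the two partner pairs of constraint $\ell$ occurs alone with probability $\rho^2c_\ell$, where $c_\ell\ge1-4q\rho=1/2$ does not depend on the options. Together, these two events contribute
$$\rho^2c_\ell\big(\mathbf 1\{x\ge x'\}+\mathbf 1\{x'\ge x\}\big)=\rho^2c_\ell\big(1+\mathbf 1\{x=x'\}\big)$$
to $\Pr(Z\ge0)$. Two or more pairs occur with probability at most $\binom{2q}2\rho^4\le\rho^2/32$.

In a satisfiable instance, a sequence that violates $j\ge1$ constraints is therefore suboptimal by at least
$$\rho^2(j/2-1/32)\ge j/(256q^2). \tag{7}$$

**Part 1.** To find a clique of size $r$, use $r$ slots that select vertices and $\binom r2$ slots that select oriented edges. Constrain the endpoints of each selected edge to equal the corresponding vertices. Then $q=r(r-1)$. By (7), accuracy $\varepsilon=1/(257q^2)$ finds a clique whenever one exists.

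**Part 2.** Apply the reduction in Appendix A.1 to a formula with $n_0$ clauses. Use a slot for each variable, and a slot for each clause whose options are its satisfying assignments. Impose agreement at each occurrence of a variable. Then $q=n_0\operatorname{polylog}n_0$ and $N=\mathrm{poly}(n_0)$.

If the formula is unsatisfiable, every sequence violates at least $c_0q$ constraints, for an absolute constant $c_0>0$. If it is satisfiable, (7) shows that accuracy $\varepsilon=1/\lceil257q/c_0\rceil$ yields fewer violations. The assumed algorithm would thus decide 3SAT in time $2^{O(q^{1-\delta}\log n_0)}=2^{o(n_0)}$. ∎

### C.2 Proof of Theorem 4.1

For each $e\in\Lambda$, take the following independent variables: $B_e,B_e'\sim\mathrm{Bernoulli}(p_e)$; $\tilde U_e$, distributed as $Y_e$ given $|Y_e|\le\lambda$; and $J_e$, distributed as $Y_e$ given $|Y_e|>\lambda$. Set $J_e=0$ if $p_e=0$. We may write
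$$S_I=S_L+\sum_{e\in\Lambda}\big(m_e+(1-B_e)\tilde U_e+B_eJ_e\big).$$
Define the independent variables
$$A=S_L+\sum_{e\in\Lambda}B_eJ_e,\qquad\Xi=\sum_{e\in\Lambda}\big((1-B_e')\tilde U_e-\mathbb EU_e\big).$$
The summands of $\Xi$ are centered and bounded by $2\lambda$, and $\operatorname{Var}\Xi=v$.

If $\lambda=0$, then $S_I=A+\hat b$ and $\hat v=0$, so only Step 3 is needed. Otherwise, (3) gives $Q_\lambda(S_I)\le C\varepsilon$.

**Step 1: Decouple the small and large parts.** We have
$$(A+b+\Xi)-S_I=\sum_{e\in\Lambda}(B_e-B_e')\tilde U_e .$$
This sum is centered, with variance $\sum_{e\in\Lambda}2p_e\mathbb EU_e^2\le6\eta K\lambda^2=6\varepsilon^2\lambda^2$. Chebyshev's inequality gives
$$d(S_I,A+b+\Xi)\le Q_\lambda(S_I)+6\varepsilon^2\le C\varepsilon .$$
It follows that $Q_\lambda(A+\Xi)\le C\varepsilon$.

**Step 2: Replace the small part.** Let $\Gamma\sim\mathcal N(\hat b-b,\hat v)$ be independent of $A$, and let $\sigma=\max\{\sqrt v,\lambda\}$. We claim that
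$$|F_\Xi(y)-F_\Gamma(y)|\le\frac{C\lambda/\sigma}{1+y^2/\sigma^2}. \tag{8}$$

If $v\le16\lambda^2$, then $\lambda\le\sigma\le4\lambda$, and both variables have second moment at most $25\lambda^2$. So (8) follows from Chebyshev's inequality.

If $v>16\lambda^2$, the third absolute moments sum to at most $2\lambda\sigma^2$. Hence (4) gives the required bound between $\Xi$ and $\mathcal N(0,v)$. Moreover,
$$\hat v\in[v/2,3v/2],\qquad|\sqrt{\hat v}-\sigma|\le2\lambda,\qquad|\hat b-b|\le\lambda .$$
On the segment from $(0,\sigma)$ to $(\hat b-b,\sqrt{\hat v})$, both partial derivatives of $(\mu,\tau)\mapsto\Phi((y-\mu)/\tau)$ are bounded in absolute value by $C\sigma^{-1}/(1+y^2/\sigma^2)$. Integrating along the segment proves (8).

Now evaluate (8) at $y=x-A$, take expectations, and split the line into intervals of length $\sigma$. This gives
$$d(A+\Xi,A+\Gamma)\le C(\lambda/\sigma)Q_\sigma(A).$$
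Since $\Pr(|\Xi|\le2\sigma)\ge3/4$, we also have
$$\tfrac34Q_\sigma(A)\le Q_{5\sigma}(A+\Xi)\le6(\sigma/\lambda)Q_\lambda(A+\Xi).$$
Together with Step 1, these yield $d(A+\Xi,A+\Gamma)\le C\varepsilon$.

**Step 3: Replace the large part.** A Bernoulli$(p)$ variable can be coupled with a Poisson$(p)$ variable so that they differ with probability at most $p^2$. Therefore
$$d\Big(\sum_{e\in\Lambda}B_eJ_e,\ \mathrm{CP}(\nu)\Big)\le\sum_{e\in\Lambda}p_e^2\le3\eta K=3\varepsilon^2 .$$

Add mass at $0$ to $\nu$ and $\hat\nu$ so that both have the same total mass $\mu>0$. This does not change their compound Poisson laws. The normalized measures are at Kolmogorov distance at most $\|\nu-\hat\nu\|/\mu$. Their $n$-fold convolutions are at most $n$ times as far apart. Averaging over $n\sim\mathrm{Poisson}(\mu)$ gives
$$d(\mathrm{CP}(\nu),\mathrm{CP}(\hat\nu))\le\|\nu-\hat\nu\|\le3\varepsilon .$$
The triangle inequality completes the proof. ∎

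### C.3 Proof of Theorem 4.2

**Termination.** Each item contributes at most $2y_{\max}^2$ to $\hat v$, including the contributions of its tokens. At the last scale no tokens remain, so $\widehat W\le3\le K$. Thus step 2 of Algorithm 1 always ends.

**Size.** Step 2 ends with $\widehat W\le K$. Absorbing $e$ adds at most $w_e\lambda^2$ to $\hat v$, and every item left in $L$ has $w_e>\eta$. After each update, therefore,
$$|L|\le K/\eta=\varepsilon^{-6},\qquad \hat v\le K\lambda^2 .$$
Given $\lambda$, there are at most $KH+1$ values of $\hat v$.

Every ancestor of an occupied node is occupied. Insertion preserves this property. So does removal, because labels do not increase in absolute value as one descends. The occupied nodes can thus be encoded with two bits each, saying which children are occupied. Leaf multiplicities can be written in unary.

The trees therefore need $O(KM)=O(\varepsilon^{-6}\log(N/\varepsilon))$ bits, which proves the size bound. The draws in an update affect only the trees, so the increment of $\hat b$ is determined as claimed.

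**Sampling error.** Run the algorithm without the cap on tokens. We will see that the cap is not reached on the event defined next.

For each positive $y\in\mathcal Y$, sum
$$\mathbf 1\{\text{draw}\ge y\}-\Pr(Y_e\ge y)$$
over all draws so far, including those not inserted. Here $e$ is the item being sampled. For negative $y$, reverse the inequalities. Each sum is a martingale, however the items are chosen.

Apply (5) and a union bound over $\mathcal Y$. Except with probability $2Ne^{-\varepsilon^2M/(8K)}\le\varepsilon$, every one of these martingales has absolute value at most $\varepsilon M$ whenever its predictable variation is at most $3KM$. We work on this event from now on.

Let $\Lambda$ be the set of absorbed items. We prove by induction that $W\le3K-1$ after every update. A new item adds at most $1$ to $W$, and raising the scale does not increase $W$. So the induction hypothesis gives $W\le3K$ throughout the current update and all earlier ones. The next two estimates hold after each completed step or loop iteration.

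**Error in $\hat\nu$.** Fix $x\ge\lambda$. Every draw greater than $x$ was inserted, and its token is still present. The martingale counting these draws has predictable variation at most $M\nu(x,\infty)\le3KM$. Their number is therefore within $\varepsilon M$ of $M\nu(x,\infty)$.

A token with label greater than $x$ may also come from a draw that is at most $x$. Its node then has leaves on both sides of $x$. Such nodes are internal and lie on one root-to-leaf path, so they hold at most $\lceil\log_2N\rceil\le\varepsilon M$ tokens.

Negative tails are handled in the same way. Neither $\nu$ nor $\hat\nu$ has mass in $[-\lambda,\lambda]$. Hence
$$\|\hat\nu-\nu\|\le2\varepsilon. \tag{9}$$
In particular, there are at most $(3K+4\varepsilon)M<4KM$ tokens. The count only increases during step 3, so the cap is never exceeded.

**Errors in $\hat b$ and $\hat v$.** Suppose the scale rises from $\lambda_-$ to $\lambda_+$, and let $\Delta=\hat\nu-\nu$ just before the change. For $j=1,2$, inequality (9) gives
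$$\Big|\int_{(\lambda_-,\lambda_+]}y^j\,\mathrm d\Delta\Big|=\Big|\int_0^{\lambda_+}jx^{j-1}\,\Delta\big((\max\{x,\lambda_-\},\lambda_+]\big)\,\mathrm dx\Big|\le4\varepsilon\lambda_+^j .$$
The negative side obeys the same bound. Positive scales double, so all such errors up to the current scale $\lambda$ total at most $16\varepsilon\lambda^j\le\lambda^j$.

Let $\lambda_e$ be the scale at which $e$ was absorbed. If step 2 used $\nu$ in place of $\hat\nu$ and there were no rounding, the registers would equal $b$ and
$$v^\circ=\sum_{e\in\Lambda}\Big(\mathbb E\,U_e(\lambda)^2-\big(\mathbb E\,U_e(\lambda_e)\big)^2\Big).$$
Rounding loses at most $\lambda^2$ in total. Thus $|\hat b-b|\le\lambda$ and $|\hat v-v^\circ|\le2\lambda^2$.

Write $r_e^2=\mathbb E\,U_e(\lambda)^2$. Both $\mathbb EU_e(\lambda)$ and $\mathbb EU_e(\lambda_e)$ have absolute value at most $r_e$. Since $\Pr(|Y_e|>\lambda_e)\le\eta$, Cauchy–Schwarz bounds their difference by $\sqrt\eta\,r_e$. Consequently,
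$$|v-v^\circ|\le2\sqrt\eta\sum_{e\in\Lambda}r_e^2\le6\sqrt\eta\,K\lambda^2=6\lambda^2 ,$$
and so $|\hat v-v|\le8\lambda^2$.

**Closing the induction.** These estimates give $|\widehat W-W'|\le9$. When step 2 ends, (6) yields $W\le2(K+9)\le3K-1$, as required.

The scale is raised only when $W\ge W'>K-9\ge K/2$. Immediately afterwards $W\ge K/8$, and adding items at the same scale preserves this. Finally, every absorbed item still has $p_e\le\eta$, because the scale never decreases. All hypotheses of Theorem 4.1 therefore hold after each update. ∎

### C.4 Proofs of Theorem 4.3 and Corollary 4.4

It suffices to obtain error $C\varepsilon$ in Theorem 4.3 and then rescale $\varepsilon$.

**The augmented MDP.** Its state at time $t$ is $(s,\zeta,\hat b)$. An action moves $s$ according to $\mathcal P$ and feeds the item $(t,s,a)$ to Algorithm 1. We compute the law of the next summary by propagating a distribution over trees, one draw at a time. There are $2^{O(KM)}$ possible trees under the cap, and at most $M(\varepsilon^{-6}+1)$ draws in an update.

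For each summary, compute a finitely supported rational law $\tilde D_\zeta$ with $d(\tilde D_\zeta,D_\zeta)\le C\varepsilon$. To do so, enumerate $S_L$ and replace the Gaussian by $O(1/\varepsilon)$ approximate quantiles. Condition the Poisson count on being at most $8K$; its mean is at most $4K$, so this discards probability at most $1/(4K)$. All of this takes time $(N/\varepsilon)^{O(\varepsilon^{-6})}$. For the failure state, choose $\tilde D_\zeta$ arbitrarily.

Every original policy is a policy of the augmented MDP that ignores the summary. Conversely, every augmented policy can be executed in the original MDP using private randomness. Given the trajectory and the draws, the true return has the law of $S_I$. Theorem 4.2 therefore shows that, for every policy and every $x$,
$$\big|\Pr(Z\ge x)-\Pr(\hat b+\tilde D_\zeta\ge x)\big|\le C\varepsilon, \tag{10}$$
where $(\zeta,\hat b)$ is the final statistic.

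**Weighted thresholds.** Fix a rational probability vector $\theta\in\mathbb R^k$. Define
$$V_H(s,\zeta,\hat b)=\sum_j\theta_j\Pr(\hat b+\tilde D_\zeta\ge t_j),$$
$$V_t(s,\zeta,\hat b)=\frac\varepsilon H\left\lfloor\frac H\varepsilon\max_a\mathbb E\,V_{t+1}(s',\zeta',\hat b')\right\rfloor .$$
The increment $\hat b'-\hat b$ does not depend on $\hat b$. By induction, each $V_t(s,\zeta,\cdot)$ is a non-decreasing right-continuous step function. For $t<H$, it has at most $H/\varepsilon$ jumps.

We compute it by shifting and merging the jump lists of its successors. Each jump location is a terminal location minus at most $H$ increments, so its bit length is polynomial in $N$ and $1/\varepsilon$. The total time is $(N/\varepsilon)^{O(\varepsilon^{-6})}$.

Backward induction shows that the optimal augmented value is at most $V_t+(H-t)\varepsilon/H$. It also shows that the greedy policy $\pi_\theta$ achieves at least $V_t$. Write $x^\pi=(\Pr(Z^\pi\ge t_j))_{j\le k}$. By (10),
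$$\theta\cdot x^{\pi_\theta}\ge\sup_\pi\theta\cdot x^\pi-C\varepsilon .$$

**All thresholds together.** Compute $\pi_\theta$ on an $\varepsilon$-net of the simplex in $\ell_1$, of size $(k/\varepsilon)^{O(k)}$. Fix a policy $\pi$. For every $\theta$ in the simplex, some computed policy $\pi'$ has $\theta\cdot(x^{\pi'}-x^\pi)\ge-C\varepsilon$. By the minimax theorem, some mixture of computed policies has a vector at least $x^\pi-C\varepsilon$ in every coordinate.

By Carathéodory's theorem, $k+1$ policies suffice in this mixture. Rounding its weights to multiples of $\varepsilon/(k+1)$ costs $O(\varepsilon)$. We list all such mixtures. Their number is $(k/\varepsilon)^{O(k^2)}$, which is within the stated bound. This proves Theorem 4.3. ∎

**Proof of Corollary 4.4.** All returns lie on a rational grid with at most $2^{\mathrm{poly}(N)}$ points. Binary search finds thresholds $t_j$, for $1\le j\le1/\varepsilon$, such that $u(Z)\ge j\varepsilon$ exactly when $Z\ge t_j$.

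Put $u_\varepsilon=\varepsilon\lfloor u/\varepsilon\rfloor$. By (1),
$$\beta[u_\varepsilon(Z)]=\varepsilon\sum_j\big(1-h(\Pr(Z<t_j))\big),\qquad0\le\beta[u(Z)]-\beta[u_\varepsilon(Z)]\le\varepsilon .$$
For the objective $\beta[u_\varepsilon(Z)]$, the list of Theorem 4.3 contains a policy within $\omega_h(\varepsilon)$ of optimal.

Estimate the probabilities of all listed policies to within $\varepsilon$ by simulation. By Hoeffding's inequality and a union bound, this succeeds with probability at least $1-\delta$ within the stated time. Selecting the best estimated value loses at most another $2\omega_h(\varepsilon)$. ∎

### C.5 Proof of Theorem 4.5

Again, it suffices to obtain distance $C\varepsilon$.

**Types.** A *type* consists of a scale $\lambda$, a set $L$ of at most $K/\eta$ items, a set $G\subseteq\mathcal Y$ of at most $K/\varepsilon$ points, and an item $e^*$. There are $N^{O(\varepsilon^{-6})}$ types.

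The points of $G$ and the complementary open intervals partition the line into $r\le2K/\varepsilon+1$ *cells*. An item $e$ is *allowed* if $\operatorname{Var}X_e\le\operatorname{Var}X_{e^*}$ and either $e\in L$ or $p_e\le\eta$.

**Signatures.** The signature of an allowed item has the following integer coordinates:

- the indicator of $e\in L$;
- $\lfloor H\operatorname{Var}X_e/\operatorname{Var}X_{e^*}\rfloor$, with $0/0=0$;
- $\lfloor H\operatorname{Var}U_e/\lambda^2\rfloor$;
- $\lfloor(rH/\varepsilon)\Pr(Y_e\in E,\ |Y_e|>\lambda)\rfloor$ for each cell $E$.

The last two kinds are set to zero for $e\in L$. The signature of a sequence is the sum over its items. There are $(H/\varepsilon)^{O(\varepsilon^{-3})}$ possible signatures.

For each type, run dynamic programming over time, state and signature, using only allowed items. In each entry, keep a sequence that maximizes the additive quantity $b=\sum_{e\notin L}(m_e+\mathbb EU_e)$, computed exactly. Output all sequences kept at time $H$.

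**Correctness.** Given $\mathbf a$, take the smallest scale with $W\le K$. Then $\lambda=0$ or $W>K/4$. Let $L$ consist of the items of $\mathbf a$ with $p_e>\eta$, so $|L|\le K/\eta$. Let $e^*$ be its item of largest variance.

To choose $G$, scan the atoms of $\nu$ from left to right. Put an atom in $G$ whenever it brings the mass scanned since the last chosen point above $\varepsilon$. Then $|G|\le K/\varepsilon$, and every open cell has $\nu$-mass at most $\varepsilon$.

All items of $\mathbf a$ are allowed for this type. Let $\mathbf a'$ be the kept sequence with the same final state and signature. Denote its parameters by $\bar b,\bar v,\bar\nu$. It contains all of $L$, because no sequence visits an item twice. It also satisfies
$$\bar b\ge b,\qquad|\bar v-v|\le\lambda^2,\qquad|\bar\nu(E)-\nu(E)|\le\varepsilon/r\ \text{ for every cell }E .$$
A half-line is a union of cells and part of at most one open cell. Hence $\|\bar\nu-\nu\|\le3\varepsilon$. The variance coordinate gives
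$$\operatorname{Var}Z^{\mathbf a'}\le\operatorname{Var}Z^{\mathbf a}+\operatorname{Var}X_{e^*}\le2\operatorname{Var}Z^{\mathbf a}.$$

The values of $W'$ for the two sequences differ by at most $2$. By (6), the weight $W$ of $\mathbf a'$ is at most $2(K+2)\le3K$. If $\lambda>0$, it is at least $K/8-2\ge K/16$.

Theorem 4.1 now shows that both $Z^{\mathbf a}-b$ and $Z^{\mathbf a'}-\bar b$ are within $C\varepsilon$ of $S_L+\mathcal N(0,v)+\mathrm{CP}(\nu)$. Take $c=\bar b-b$ and rescale $\varepsilon$.

**Inequality (2).** Put $X=Z^{\mathbf a}$ and $X'=Z^{\mathbf a'}-c$. Let $\sigma^2=\operatorname{Var}X$, and let $m$ be a median of $X$. Both variables put mass at least $1/4$ on each closed half-line with endpoint $m$. By Chebyshev's inequality, their means are within $C\sigma$ of $m$. Therefore
$$|F_X(x)-F_{X'}(x)|\le\min\{\varepsilon,\ C\sigma^2/(x-m)^2\}.$$
Insert this into (1), and split the integral at $|x-m|=\sigma/\sqrt\varepsilon$. This gives
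$$|\beta[X]-\beta[X']|\le\frac{Cc_h}{2\kappa-1}\,\sigma\varepsilon^{\kappa-1/2}.$$
Since $\beta[Z^{\mathbf a'}]=\beta[X']+c\ge\beta[X']$, inequality (2) follows. ∎

### C.6 Proofs of Corollaries 6.1 and 6.2

The distribution function of a given sequence can be computed to within $\varepsilon$ in polynomial time. Convolve its rewards one at a time. After each convolution, replace the law by $H/\varepsilon$ equally weighted quantiles, at a cost of at most $\varepsilon/H$ in $d$.

**Knapsack.** Use an undiscounted chain in which step $i$ takes or skips object $i$. Taking it pays minus its size.

In Appendix C.5, also guess the largest profit $P$ in an optimal set, and forbid objects with greater profit. We may assume $P>0$. Add the signature coordinate $\lfloor H\cdot\text{profit}/(\varepsilon P)\rfloor$. The list then contains a set with profit at least $\mathrm{OPT}-\varepsilon P\ge(1-\varepsilon)\mathrm{OPT}$ and overflow probability at most $\alpha+\varepsilon$.

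Return the most profitable listed set whose estimated overflow probability is at most $\alpha+2\varepsilon$. Its true overflow probability is at most $\alpha+3\varepsilon$. Rescale $\varepsilon$.

**Routing.** Use vertices as states and minus the edge lengths as rewards. Make the destination absorbing with zero reward, and let $H$ be the number of vertices. Among the listed walks that end at the destination, choose the one with the best estimated probability of meeting the deadline. It is within $3\varepsilon$ of the best path. Deleting its cycles makes its length stochastically smaller. Rescale $\varepsilon$. ∎

**Learning.** Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the rewards, and Hoeffding's inequality to every subset of next states. With the stated number of samples and probability at least $1-\delta$, every empirical reward law is within $\varepsilon/(2H)$ in $d$. On the same event, every empirical transition law is within $\varepsilon/(2H)$ in total variation.

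For any policy, the two laws of the state-action trajectory then differ by at most $\varepsilon/2$ in total variation. For any fixed trajectory, the two return laws differ by at most $\varepsilon/2$ in $d$. So the true and empirical returns of every policy are within $\varepsilon$. Applying this to both $\pi$ and $\hat\pi$ in Theorem 4.3 gives error $3\varepsilon$. ∎
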